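\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\imp}[2]{$[\mathrm{(#1)}\Longrightarrow\mathrm{(#2)}]$}

\begin{document}
\title{\textbf{Sequential Farkas Lemmas without hidden assumptions}}
\author{Claude}
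\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh, Goberna and Volle proved that a reverse convex inequality follows from a convex infinite system exactly when a certain point lies in the weak$^*$ closure of a set built from the conjugates of the data. They assume that the data are lower semicontinuous and that the objective $f$ is finite at some solution. We prove a Farkas lemma which needs neither assumption and reduces to theirs when both hold. We then determine when nets of multipliers can be replaced by sequences. In $\R^n$ this is always possible, with at most $n+1$ constraints per term, and the bound is sharp. For a given $f$, sequences suffice for all convex systems if and only if $\dom f$ has countable dimension. If $f$ is lower semicontinuous on a Fr\'echet space, or on any quasi-complete space with a bounded resolution, they suffice for all closed convex systems if and only if $\dom f$ is a countable union of weakly compact sets. We deduce a sequential Helly theorem and a strong duality theorem valid for every convex program.
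\end{abstract}

\textbf{Key words} Farkas Lemma; Convex infinite systems; Sequential Lagrange multipliers; Weak compactness; Helly's theorem

\textbf{Mathematics Subject Classification} Primary 90C25; Secondary 90C34; 46N10; 46A50; 52A35

\section{Introduction}

Let $X$ be a real locally convex Hausdorff space and let $A$ be the solution set of a convex system
\begin{equation}
\sigma:=\{f_i(x)\le 0,\ i\in I;\ x\in C\}. \label{system}
\end{equation}
Here $I$ is any nonempty set, $C\subset X$ is nonempty and convex, and the functions $f_i:X\to\R\cup\{+\infty\}$ are proper and convex. We call $\sigma$ \emph{closed} when $C$ is closed and every $f_i$ is lower semicontinuous (lsc). Given a proper convex function $f$, a form $x^*\in X^*$ and a number $s$, we study the following question.

\smallskip
(Q) \textit{How can one certify from the data that $f-x^*\ge s$ on $A$?}
\smallskip

Dinh, Goberna and Volle \cite[Theorem 4.1]{DGV23} answered (Q) when $\sigma$ is closed, $f$ is lsc and
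\begin{equation}
A\cap\dom f\neq\emptyset. \tag{H}
\end{equation}
With $K$ the characteristic cone of $\sigma$ and the bar denoting weak$^*$ closure, their answer is
\begin{equation}
f-x^*\ge s\text{ on }A\iff (x^*,-s)\in\overline{\epi f^*+K}. \label{DGV}
\end{equation}
Condition (H) is the hidden assumption that they detected in \cite[Lemma 4]{DGLS07}. Criterion \eqref{DGV} can fail without (H), and it can fail without lower semicontinuity. When it does hold, it only provides a net of multipliers.

We remove both assumptions and characterize when the net can be a sequence. Write $L_\lambda=f+\delta_C+\sum_i\lambda_if_i$ for the Lagrangian of a finitely supported multiplier $\lambda\ge0$. Our certificates have the form
\begin{equation}
\liminf_\alpha L_{\lambda^\alpha}(x)\ge\langle x^*,x\rangle+s\quad\text{for all }x\in X. \label{cert}
\end{equation}
The main results are the following.
\begin{itemize}
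\item Theorem \ref{thm1} answers (Q) for arbitrary convex data, both by \eqref{cert} and by a conjugate formula with no closure. It contains \eqref{DGV}.
\item Theorem \ref{thm2} gives sequences. In $\R^n$ it needs nothing beyond convexity, and each $\lambda^k$ has at most $n+1$ nonzero entries, or $n$ under (H). Both numbers are optimal.
\item Theorems \ref{thm3} and \ref{thm4} identify the objectives for which sequences always suffice. For arbitrary systems the condition is that $\dom f$ has countable dimension. For closed systems and lsc $f$, in a class of spaces containing all Fr\'echet spaces and their duals, it is that $\dom f$ is a countable union of weakly compact sets. In a Fr\'echet space, the closure in \eqref{DGV} is then even a strong sequential closure.
\end{itemize}

Earlier work follows two lines. The first seeks a single multiplier and therefore needs a condition on the data: constraint qualifications for functions that need not be lsc \cite{FLN09}, closedness criteria \cite{DGV25}, or Slater type conditions combined with infinite sums \cite{CHL26,HKL25}. The second, which is the closest to ours, passes to the limit. It includes the limiting Lagrangian in $\R^n$ \cite{Jer81}, the sequential multiplier rules of \cite{BCW08,JLD03,Thi97}, and the asymptotic Farkas and duality results of \cite{DGLV10,DJL05}, from which we take the form \eqref{cert}. These results concern consistent problems with closed data, and in infinite dimensions they obtain sequences in reflexive Banach spaces. In \cite{DLV10}, convexity and semicontinuity are replaced by a biconjugacy condition. For finitely many constraints one can also use lexicographic multipliers \cite{Bor80}.

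Theorem \ref{thm1} rests on classical tools, namely Helly's theorem and the minimax argument of Fan, Glicksberg and Hoffman \cite{FGH57}. Its net form is close to Fan's consistency theorem for infinite linear systems \cite{Fan68}. The case of Theorem \ref{thm4} in which $f=0$ and $X$ is a Banach space is essentially Ostrovskii's theorem \cite{Ost11} on weak$^*$ derived sets of convex sets; see \cite{Ost21} for its transfinite versions. To our knowledge, the sequential certificates for infinite systems without semicontinuity, and the characterizations for a given objective or beyond Banach spaces, are new.

Section 2 fixes the notation and defines the certificates. Section 3 discusses two examples where \eqref{DGV} fails. Section 4 proves the four theorems. Section 5 applies them to intersections of convex sets and to convex optimization.

\section{Preliminaries}

We write $\co D$, $\aff D$ and $\spn D$ for the convex, affine and linear hulls of a set $D$, and $\cone D$ for the smallest convex cone containing $D$ and the origin. The indicator of $D$ is $\delta_D$. For $h:X\to\R\cup\{+\infty\}$, the symbols $\dom h$, $\epi h$, $[h\le r]$ and $h^*$ denote the domain, the epigraph, a sublevel set and the Fenchel conjugate. The set of proper lsc convex functions is $\Gamma(X)$. Dimension means algebraic dimension, and finite sets count as countable. We use the rule $0\times(+\infty)=0$.

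We identify $(u^*,r)\in X^*\times\R$ with the affine function $u^*-r$. Then $\epi h^*$ is the set of continuous affine minorants of $h$, and the point $(x^*,-s)$ is the function $x^*+s$.

Let $\R_+^{(I)}$ be the set of nonnegative families $\lambda=(\lambda_i)_{i\in I}$ whose support $\supp\lambda$ is finite. The Lagrangians $L_\lambda$, $\lambda\in\R_+^{(I)}$, form a convex set of convex functions, and
\begin{equation}
\sup_\lambda L_\lambda=f+\delta_A. \label{supL}
\end{equation}

For a nonempty set $S\subset X$ put $h_S:=h+\delta_S$ and
\[
K_S:=\epi\delta_{C\cap S}^*+\cone\bigcup_{i\in I}\epi(f_i)_S^*.
\]
Here $h_S^*$ means $(h_S)^*$. The characteristic cone is $K:=K_X$. The members of $\epi f_S^*+K_S$ are the functions
\begin{equation}
a=\ell+c+\sum_{i\in\supp\lambda}\lambda_i\ell_i,\qquad \ell\le f,\quad c\le\delta_C,\quad \ell_i\le f_i\quad\text{on }S, \label{rep}
\end{equation}
with $\lambda\in\R_+^{(I)}$ and $\ell,c,\ell_i$ continuous and affine. Such a function satisfies $a\le L_\lambda$ on $S$. If $\sigma$ is closed and $f\in\Gamma(X)$, the Fenchel--Moreau theorem gives
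\begin{equation}
\sup_{b\in K}b=\delta_A,\qquad\sup_{a\in\epi f^*+K}a=f+\delta_A. \label{supK}
\end{equation}

\begin{definition}
Let $x^*\in X^*$ and $s\in\R\cup\{+\infty\}$. The pair $(x^*,s)$ is \emph{valid} if $f-x^*\ge s$ on $A$. A \emph{certificate} for $(x^*,s)$ is a net of functions $(g_\alpha)$ such that
\[
\liminf_\alpha g_\alpha(x)\ge\langle x^*,x\rangle+s\quad\text{for all }x\in X.
\]
It is \emph{Lagrangian} if each $g_\alpha$ is some $L_\lambda$, \emph{affine} if each $g_\alpha$ lies in $\epi f^*+K$, and \emph{sequential} if it is indexed by $\N$.
\end{definition}

By \eqref{rep}, an affine certificate yields a Lagrangian one with the same index set. Under (H), it also yields a convergent net.

\begin{lemma}\label{lemconv}
Assume $\mathrm{(H)}$, let $s\in\R$, and let $a_\alpha=(u_\alpha^*,r_\alpha)$ be an affine certificate for $(x^*,s)$. Then the points $(u_\alpha^*,\max\{r_\alpha,-s\})$ lie in $\epi f^*+K$ and converge weak$^*$ to $(x^*,-s)$.
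\end{lemma}

\begin{proof}
The set $\epi f^*+K$ is stable under increasing the last coordinate. Evaluation at the origin gives $\limsup_\alpha r_\alpha\le-s$. Let $x_0\in A\cap\dom f$, so that $a_\alpha(x_0)\le f(x_0)$. For $y\in X$ and $\tau>0$,
\begin{equation}
\tau\langle u_\alpha^*-x^*,y\rangle\ge(a_\alpha-x^*)(x_0+\tau y)-(f-x^*)(x_0). \label{slope}
\end{equation}
Hence $\liminf_\alpha\langle u_\alpha^*-x^*,y\rangle\ge(s-(f-x^*)(x_0))/\tau$. Let $\tau\to\infty$ and apply the result to $y$ and to $-y$.
\end{proof}

The space $X$ is \emph{quasi-complete} if its closed bounded sets are complete. A \emph{bounded resolution} of $X$ is a cover $\{B_\beta:\beta\in\N^\N\}$ by bounded sets with $B_\beta\subset B_\gamma$ whenever $\beta\le\gamma$ coordinatewise; see \cite{KKL11}. A Fr\'echet space with a base $(U_k)$ of absolutely convex neighbourhoods of $0$ has the bounded resolution $B_\beta=\bigcap_k\beta_kU_k$. Its weak$^*$ and strong duals are quasi-complete and are countable unions of bounded sets, so they also have bounded resolutions.

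We use the following standard facts; see \cite[Theorem 2.8.7]{Zal02} and \cite[Chapter IV]{Sch71}.
\begin{itemize}
\item[(F1)] If $g,h\in\Gamma(X)$ and $h$ is finite and continuous at a point of $\dom g$, then $\epi(g+h)^*=\epi g^*+\epi h^*$.
\item[(F2)] (Krein) In a quasi-complete space, the closed convex hull of a weakly compact set is weakly compact.
\item[(F3)] (Grothendieck) The completion of $X$ consists of the linear forms on $X^*$ whose restriction to every absolutely convex equicontinuous set is weak$^*$ continuous.
\end{itemize}

\section{Two examples}

The first example shows how an affine certificate can exist when (H) fails.

\begin{example}\rm
Take the data of \cite[Example 3.1]{DGV23}. There $X=C=\R^2$, the only constraint function $f_1$ is the indicator of $\{(u,u+1):u\ge0\}$, and $f(u,v)=-u$ on $\{(u,u):u\ge0\}$, with $f=+\infty$ elsewhere. Every pair $(0,s)$ is valid, but it is shown there that no point $(0,-s)$ lies in $\overline{\epi f^*+K}$. Nevertheless,
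\[
a_k(u,v):=\bigl[-u+k(v-u)\bigr]+k\bigl[1+u-v\bigr]=k-u
\]
belongs to $\epi f^*+K$, because the two brackets minorize $f$ and $f_1$. As $a_k\to+\infty$ pointwise, $(a_k)$ is a certificate for every pair. Its slopes stay away from $0$, which is why \eqref{DGV} does not detect it.
\end{example}

The second example shows that, without semicontinuity, no criterion written in terms of $f^*$, $f_i^*$ and $\delta_C^*$ can answer (Q).

\begin{example}\rm
Let $X=C=\R$ and $f_i(x)=x-1/i$ for $i\in\N$, so that $A=(-\infty,0]$. Let $f(0)=1$, and let $f=\delta_{\R_+}$ away from $0$. Then $f$ is convex, (H) holds and $(0,1)$ is valid. This pair is not valid for the objective $\delta_{\R_+}$, which has the same conjugate as $f$.

Every finite subsystem has a solution where $f=0$, so $\inf L_\lambda\le0$ for all $\lambda$. However, the Lagrangians
\[
f(x)+\sqrt k\,f_k(x)=f(x)+\sqrt k\,x-1/\sqrt k
\]
tend to $1$ at $x=0$ and to $+\infty$ elsewhere. They form a sequential certificate for $(0,1)$.
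\end{example}

\section{The reverse Farkas Lemma with nets and with sequences}

We begin with two lemmas. The first adapts the argument of \cite{FGH57} to a finite union of compact sets. No semicontinuity is required on the convex hull of the union.

\begin{lemma}\label{lemminimax}
Let $Q_1,\dots,Q_p\subset X$ be weakly compact convex sets with union $Q$. Let $\mathcal M$ be a nonempty convex set of convex functions $X\to\R\cup\{+\infty\}$ whose restrictions to each $Q_j$ are lsc. If $\sup_{g\in\mathcal M}g(x)>0$ for all $x\in\co Q$, then $\inf_Qg>0$ for some $g\in\mathcal M$.
\end{lemma}

\begin{proof}
We may assume that the sets $Q_j$ are nonempty. On each of them, every $g\in\mathcal M$ is weakly lsc, hence bounded below. Let $\Sigma_p$ be the unit simplex of $\R^p$ and give each $Q_j$ the weak topology. On the compact space $\Pi:=\Sigma_p\times Q_1\times\dots\times Q_p$, the function
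\[
\Phi_g(\mu,y):=\sum_j\mu_jg(y_j)
\]
is lsc, and $\Phi_g(\mu,y)\ge g(\sum_j\mu_jy_j)$. So the open sets $[\Phi_g>\eta]$, with $g\in\mathcal M$ and $\eta>0$, cover $\Pi$. Choose $g_1,\dots,g_q\in\mathcal M$ and $\eta>0$ with $\max_l\Phi_{g_l}>\eta$ on $\Pi$.

Let $W\subset\R^q$ be the convex hull of the vectors $(g_1(y),\dots,g_q(y))$ with $y\in Q\cap\bigcap_l\dom g_l$. Given $w\in W$, group the terms of a convex combination equal to $w$ according to the sets $Q_j$. By convexity we obtain $(\mu,y)\in\Pi$ with $w_l\ge\Phi_{g_l}(\mu,y)$ for all $l$. Thus $W$ misses $(-\infty,\eta)^q$. By separation there is $\theta\in\Sigma_q$ with $\sum_l\theta_lw_l\ge\eta$ on $W$; if $W$ is empty, take any $\theta\in\Sigma_q$. For $0<\varepsilon<1$ put
\[
g:=\sum_l\bigl((1-\varepsilon)\theta_l+\varepsilon/q\bigr)g_l\in\mathcal M.
\]
At points of $Q$ where some $g_l$ is infinite, $g=+\infty$. At the other points of $Q$ we have $g\ge(1-\varepsilon)\eta+\varepsilon\kappa$, where $\kappa\in\R$ is a common lower bound of the $g_l$ on $Q$. It suffices to take $\varepsilon$ small.
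\end{proof}

\begin{lemma}\label{lemfinite}
Let $t\in\R$ and assume that $f-x^*>t$ on $A$. Let $S\subset X$ be finite and nonempty, and let $d:=\dim\aff S$. Then $x^*+t$ has a representation \eqref{rep} in which $|\supp\lambda|\le d+1$ and $L_\lambda>x^*+t$ on $S$. If $S\cap A\ne\emptyset$, one can require $|\supp\lambda|\le d$.
\end{lemma}

\begin{proof}
For a proper convex function $h$, let $\widehat h$ be the supremum of the members of $\epi h_S^*$. The set $\co\epi h_S$ is either empty or the sum of a polytope and a vertical ray. It is therefore closed, and it equals $\epi\widehat h$ by the Fenchel--Moreau theorem. Since $h$ is convex, it is contained in $\epi h$. Consequently,
\[
\widehat h\ge h\text{ on }X,\qquad\widehat h=h\text{ on }S,\qquad\dom\widehat h\subset\co S.
\]
Put $Q:=\co(C\cap S)\subset C$. The sets
\[
G:=Q\cap[\widehat f-x^*\le t],\qquad G_i:=[\widehat{f_i}\le0]\quad(i\in I)
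\]
are compact convex subsets of $\aff S$, and by hypothesis they have no common point. By Helly's theorem, some subfamily with at most $d+1$ members has no common point. If $S\cap A\neq\emptyset$, the sets $G_i$ do have a common point, so this subfamily contains $G$. We obtain $J\subset I$ with $G\cap\bigcap_{i\in J}G_i=\emptyset$ and $|J|\le d+1$, respectively $|J|\le d$.

Let $\mathcal M$ be the nonempty convex set of the functions
\[
g=\ell+\sum_{i\in J}\lambda_i\ell_i-x^*-t,\qquad\ell\in\epi f_S^*,\quad\ell_i\in\epi(f_i)_S^*,\quad\lambda_i\ge0.
\]
At $x\in Q$, its supremum is $+\infty$ if $\widehat{f_i}(x)>0$ for some $i\in J$. Otherwise $x\notin G$, and the supremum is $\widehat f(x)-\langle x^*,x\rangle-t>0$. Lemma \ref{lemminimax} gives $g\in\mathcal M$ which is positive on $Q$. With $c:=-g$ we obtain \eqref{rep} for $a=x^*+t$. Moreover, $L_\lambda-x^*-t\ge g>0$ on $C\cap S$, and $L_\lambda=+\infty$ on $S\setminus C$.
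\end{proof}

\begin{theorem}[Stable reverse Farkas Lemma for arbitrary convex data]\label{thm1}
Let $x^*\in X^*$ and $s\in\R\cup\{+\infty\}$. The following statements are equivalent:\newline
$\mathrm{(i)}$ $(x^*,s)$ is valid.\newline
$\mathrm{(ii)}$ $(x^*,-t)\in\epi f_S^*+K_S$ for every real $t<s$ and every nonempty finite $S\subset X$.\newline
$\mathrm{(iii)}$ $(x^*,s)$ has a Lagrangian certificate.\newline
If $\sigma$ is closed and $f\in\Gamma(X)$, they are equivalent to\newline
$\mathrm{(iv)}$ $(x^*,s)$ has an affine certificate.\newline
If in addition $\mathrm{(H)}$ holds and $s\in\R$, they are equivalent to\newline
$\mathrm{(v)}$ $(x^*,-s)\in\overline{\epi f^*+K}$.
\end{theorem}

\begin{proof}
Direct the pairs $\alpha=(S,t)$ appearing in (ii) by increasing $S$ and $t$.

\imp{i}{ii} This follows from Lemma \ref{lemfinite}.

\imp{ii}{iii} By \eqref{rep}, each $\alpha=(S,t)$ gives $\lambda^\alpha$ with $L_{\lambda^\alpha}\ge x^*+t$ on $S$. This net is a certificate.

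\imp{iii}{i} Every $L_\lambda$ is at most $f$ on $A$.

\imp{i}{iv} By \eqref{supK}, Lemma \ref{lemminimax} applies to the set $\co S$ and the functions $a-x^*-t$ with $a\in\epi f^*+K$. It gives $a_\alpha\in\epi f^*+K$ with $a_\alpha>x^*+t$ on $S$.

We have already noted that (iv) implies (iii). Finally, (v) clearly implies (iv), and the converse is Lemma \ref{lemconv}.
\end{proof}

\begin{remark}\rm
The pair $(0,+\infty)$ is valid exactly when (H) fails. So, for arbitrary convex data, the hidden assumption fails if and only if some net of Lagrangians tends to $+\infty$ pointwise. For closed data, a different characterization is given in \cite[Theorem 4.3]{DGV23}.
\end{remark}

We turn to sequences. A certificate has to work at uncountably many points, and without semicontinuity a countable dense set does not control them. The next lemma resolves this difficulty.

\begin{lemma}\label{lemselect}
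Let $Z$ be a real vector space of countable dimension and let $\mathcal A$ be a directed set. Let $D_{m,\alpha}$, for $m\in\N$ and $\alpha\in\mathcal A$, be convex subsets of $Z$. Assume that, for all $m$ and all $z\in Z$, one has $z\notin D_{m,\alpha}$ eventually in $\alpha$. Then there are $\alpha_1,\alpha_2,\ldots\in\mathcal A$ such that, for all $m$ and all $z\in Z$, one has $z\notin D_{m,\alpha_k}$ for all large $k$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be an ultrafilter on $\mathcal A$ containing all tails. Fix $m$, and call $P\subset Z$ \emph{$m$-avoided} if $\{\alpha:P\cap D_{m,\alpha}=\emptyset\}\in\mathcal U$. Singletons are $m$-avoided, and so are subsets and finite unions of $m$-avoided sets.

We claim that every affine subspace $E\subset Z$ of finite dimension $d$ is a countable union of $m$-avoided sets. This is clear for $d=0$, and we proceed by induction. Let $G$ be the set of points of $E$ with no $m$-avoided neighbourhood in $E$. By the Lindel\"of property, countably many $m$-avoided sets cover $E\setminus G$.

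Suppose that $G$ contains affinely independent points $z_0,\dots,z_d$, and let $b$ be their barycentre. By continuity of barycentric coordinates, there are neighbourhoods $V_j$ of $z_j$ in $E$ such that $b\in\co\{z_0',\dots,z_d'\}$ whenever $z_j'\in V_j$ for all $j$. No $V_j$ is $m$-avoided and $\mathcal U$ is an ultrafilter. Hence the set of indices $\alpha$ for which $D_{m,\alpha}$ meets every $V_j$ belongs to $\mathcal U$. For these $\alpha$, convexity gives $b\in D_{m,\alpha}$. This is impossible because $\{b\}$ is $m$-avoided. So $G$ lies in a proper affine subspace of $E$, and the induction hypothesis proves the claim.

It follows that $Z$ is the union of an increasing sequence $(P_{m,k})_k$ of $m$-avoided sets. Since $\mathcal U$ is a filter, we can choose $\alpha_k$ such that $P_{m,k}\cap D_{m,\alpha_k}=\emptyset$ for all $m\le k$. This sequence has the required property.
\end{proof}

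\begin{theorem}[Sequential stable reverse Farkas Lemma]\label{thm2}
In each of the following cases, a pair $(x^*,s)$ is valid if and only if it has a sequential Lagrangian certificate $(L_{\lambda^k})$.\newline
$\mathrm{(a)}$ The affine hull of $C\cap\dom f$ has finite dimension $n$. Here one can require $|\supp\lambda^k|\le n+1$ for all $k$, and $|\supp\lambda^k|\le n$ if $\mathrm{(H)}$ holds.\newline
$\mathrm{(b)}$ There are a linear subspace $Z$ of countable dimension and weakly compact convex sets $Q_1\subset Q_2\subset\cdots$ such that $C\cap\dom f\subset Z+\bigcup_mQ_m$, and the restrictions of $f$, $\delta_C$ and all $f_i$ to every set $z+Q_m$, $z\in Z$, are lsc.\newline
$\mathrm{(c)}$ The system $\sigma$ is closed, $f\in\Gamma(X)$, and $X$ is the union of an increasing sequence of weakly compact convex sets $Q_m$. Here there is also a sequential affine certificate.
\end{theorem}

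\begin{proof}
A certificate implies validity by Theorem \ref{thm1}. Conversely, let $(x^*,s)$ be valid and choose real numbers $t_m<s$ increasing to $s$.

(a) Let $E:=\aff(C\cap\dom f)$. Consider the directed set of pairs $\alpha=(S,p)$, where $p\in\N$ and $S\subset E$ is finite and nonempty. If (H) holds, require that $S$ contain a fixed point of $A\cap\dom f$. Lemma \ref{lemfinite} gives $\lambda^\alpha$ with the stated bound on its support and with $L_{\lambda^\alpha}>x^*+t_p$ on $S$. The convex set
\[
D_{m,\alpha}:=[L_{\lambda^\alpha}-x^*\le t_m]\subset E
\]
misses $S$ when $p\ge m$. So Lemma \ref{lemselect} applies in $\spn E$. Put $\lambda^k:=\lambda^{\alpha_k}$. For every $x\in X$ and every $m$, we have $(L_{\lambda^k}-x^*)(x)>t_m$ for all large $k$. Thus $(L_{\lambda^k})$ is a certificate.

(b) Now let $\alpha=(S,p)$ with $S\subset Z$ finite and nonempty. By \eqref{supL}, Lemma \ref{lemminimax} applies to the sets $z+Q_p$, $z\in S$, and the functions $L_\lambda-x^*-t_p$. It gives $\lambda^\alpha$ with $L_{\lambda^\alpha}>x^*+t_p$ on $S+Q_p$. The convex set
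\[
D_{m,\alpha}:=Z\cap\bigl([L_{\lambda^\alpha}-x^*\le t_m]-Q_m\bigr)
\]
misses $S$ when $p\ge m$. Take $\lambda^k:=\lambda^{\alpha_k}$ from Lemma \ref{lemselect}. A point $x\in C\cap\dom f$ can be written as $z+y$, with $z\in Z$ and $y\in Q_m$ for all large $m$. For each such $m$ we get $(L_{\lambda^k}-x^*)(x)>t_m$ for all large $k$. At the remaining points of $X$, every Lagrangian is $+\infty$.

(c) By \eqref{supK} and Lemma \ref{lemminimax}, there is $a_k\in\epi f^*+K$ with $a_k>x^*+t_k$ on $Q_k$. This is a sequential affine certificate.
\end{proof}

\begin{remark}\rm
With $Q_m=\{0\}$, case (b) requires no semicontinuity. It also covers $X=Y\times\R^n$, with $Y$ a reflexive Banach space and data that are lsc in the first variable only.

Strict inequalities can be certified too. If $s\in\R$ and $f-x^*>s$ on $A$, the proofs of (a) and (b) work with $t_m=s$. They give a sequence such that, at each point, $L_{\lambda^k}-x^*>s$ for all large $k$.
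\end{remark}

\begin{remark}\rm
The bounds in (a) are sharp. Let $X=C=\R^n$ and $f_j(x)=-x_j$ for $j\le n$. For $f(x)=\sum_jx_j$, condition (H) holds and $(0,0)$ is valid. If all $\lambda^k$ had fewer than $n$ nonzero entries, infinitely many would omit the same index $j$, and these satisfy $L_{\lambda^k}(-e_j)=-1$.

Now add $f_{n+1}(x)=1+\sum_jx_j$ and take $f=0$. Then $A=\emptyset$, so $(0,1)$ is valid. Any $n$ of the constraints have a common solution, and at that point their Lagrangians are nonpositive. By the same argument, $n+1$ entries are needed.
\end{remark}

The next two theorems show that the two kinds of hypothesis in (b), countable dimension and weak compactness, are necessary.

\begin{theorem}[Sequential certificates for all convex systems]\label{thm3}
For a proper convex function $f$, the following statements are equivalent:\newline
$\mathrm{(i)}$ $\spn\dom f$ has countable dimension.\newline
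$\mathrm{(ii)}$ For every convex system $\sigma$, every valid pair has a sequential Lagrangian certificate.
\end{theorem}

\begin{proof}
\imp{i}{ii} Apply Theorem \ref{thm2}(b) with $Q_m=\{0\}$.

\imp{ii}{i} Suppose that (i) fails. After a translation and the addition of a constant, $f(0)=0$. Choose $y\in\dom f\setminus\{0\}$ and $w\in X^*$ with $w(y)>f(y)$, and let $P:=[f-w<0]$. For $x\in\dom f$, convexity gives $y+(x-y)/k\in P$ for large $k$. Hence $\dom f\subset\spn P$, and $X$ has an algebraic basis $(e_\gamma)$ with uncountably many members in $P$.

Let $e_\gamma'$ be the coordinate forms, and let $\sigma$ consist of all inequalities $\pm e_\gamma'(x)\le0$, with $C=X$. Then $A=\{0\}$, so $(w,0)$ is valid. A sequence of multipliers involves only countably many indices $\gamma$. For any other $\gamma$ with $e_\gamma\in P$, we have $(L_{\lambda^k}-w)(e_\gamma)=(f-w)(e_\gamma)<0$ for all $k$. So (ii) fails.
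\end{proof}

For closed systems the obstruction has to be built from continuous forms. The doubly indexed families in the next proof follow an idea of Mazurkiewicz \cite{Maz30}, used for convex sets in \cite{Ost11}. The sets $V(\beta,k)$ are a standard device for resolutions \cite{KKL11}.

\begin{lemma}\label{lemobstruct}
Let $X$ be quasi-complete with a bounded resolution. Let $P\subset X$ be a closed convex set which is not a countable union of weakly compact sets, and let $w\in X^*$ satisfy $w\ge1$ on $P$. Then there is a convex cone $N\subset X^*$ containing $0$ such that:\newline
$\mathrm{(a)}$ if $x\in X$ and $a(x)\le0$ for all $a\in N$, then $w(x)\le0$;\newline
$\mathrm{(b)}$ for every sequence $(a_k)$ in $N$ there is $x\in P$ with $a_k(x)\le0$ for infinitely many $k$.
\end{lemma}

\begin{proof}
\emph{Case 1: $P$ contains a bounded closed convex set $F$ which is not weakly compact.}

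The closure of $F$ in the algebraic dual of $X^*$, for pointwise convergence, is compact. It therefore contains a form $q\notin F$. Being complete and convex, $F$ is weakly closed in the completion of $X$, so $q$ is not in the completion. By (F3), $q$ is weak$^*$ discontinuous on some absolutely convex equicontinuous set $D$. By absolute convexity, $q|_D$ is discontinuous at $0$. After scaling $D$, every weak$^*$ neighbourhood of $0$ contains some $v\in D$ with $q(v)>1$.

We can thus choose, alternately, $v_m'\in D$ and $c_m\in F$ such that
\[
q(v_m')>1,\qquad|v_m'(c_n)|\le1/m\ \ (n<m),\qquad v_j'(c_m)\ge1\ \ (j\le m).
\]
Put $v_m:=v_m'+w/m$ and let $Y$ be the closed linear span of the points $c_n$. Since $w\ge1$ on $F$ and $(v_m)$ is equicontinuous,
\begin{equation}
v_m(c_n)\ge0\ \text{ for all }n,\qquad v_m(c_n)\ge1\ \text{ for }n\ge m,\qquad v_m\to0\ \text{ on }Y. \label{james}
\end{equation}
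Let $R:=2\sup_Fw$, and let $N$ be the convex cone generated by the annihilator $Y^\perp$ and the forms
\[
g_{m,n}:=w-R(v_m+mv_n),\qquad m,n\in\N.
\]
If all members of $N$ are nonpositive at $x$, then $x\in Y$. Letting first $n$ and then $m$ tend to infinity in $g_{m,n}(x)\le0$ proves (a).

Suppose that (b) fails for $(a_k)$. Then, at each point of $P$, $a_k$ is positive for all large $k$. Consider the complete metric space $\Sigma:=\{\mu\in\ell^1:\mu\ge0,\ \sum_n\mu_n=1\}$. For $\mu\in\Sigma$, the series $T\mu:=\sum_n\mu_nc_n$ converges to a point of $F\cap Y$, and each $a_k\circ T$ is continuous. The closed sets
\[
\{\mu\in\Sigma:a_k(T\mu)\ge0\text{ for all }k\ge j\},\qquad j\in\N,
\]
cover $\Sigma$. By Baire's theorem, one of them, with index $j$, contains a closed ball of $\Sigma$ with centre $\mu^0$ and radius $2\varepsilon$, where $0<\varepsilon<1$. With $y:=(1-\varepsilon)T\mu^0$, this gives
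\begin{equation}
a_k(y+\varepsilon c_p)\ge0\qquad\text{for all }k\ge j\text{ and }p\in\N. \label{baire}
\end{equation}

Fix an integer $l\ge1/\varepsilon$ and put $z_p:=c_l+y+\varepsilon c_p\in Y$. Then $w(z_p)\le R$, and every $v_m$ is nonnegative at $c_l$, $y$ and $c_p$. Let $p\ge n$. By \eqref{james}, we have $v_m(z_p)\ge1$ if $m\le l$, and $mv_n(z_p)\ge m\varepsilon\ge1$ if $m>l$. In both cases $g_{m,n}(z_p)\le0$. Each $a_k$ involves finitely many generators, so $a_k(z_p)\le0$ for all large $p$. Subtracting \eqref{baire}, we get $a_k(c_l)\le0$ for every $k\ge j$. This is a contradiction, since $c_l\in P$.

\smallskip
\emph{Case 2: every bounded closed convex subset of $P$ is weakly compact.}

Then $P$ is not a countable union of bounded sets. Let $(B_\beta)$ be a bounded resolution and put
\[
V(\beta,k):=P\cap\bigcup\{B_\gamma:\gamma_j=\beta_j\text{ for all }j\le k\}.
\]
There are countably many such sets, and $V(\beta,k)\supset P\cap B_\beta$. Hence there is $\beta$ for which all the sets $V(\beta,k)$ are unbounded. They decrease with $k$.

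Every sequence $x_k\in V(\beta,k)$ is bounded. Indeed, $x_k\in B_{\gamma^k}$ with $\gamma_j^k=\beta_j$ for $k\ge j$. So $\gamma_j:=\sup_k\gamma_j^k$ is finite, and all $x_k$ lie in $B_\gamma$. It follows that each member of $X^*$ is bounded on some $V(\beta,k)$. On the other hand, weakly bounded sets are bounded, so on each $V(\beta,k)$ some member of $X^*$ is unbounded above. We can therefore choose a subsequence $V_0\supset V_1\supset\cdots$ of these sets and forms $u_0,u_1,\ldots\in X^*$ such that
\[
\sup_{V_0}w<+\infty,\qquad\sup_{V_j}u_j=+\infty,\qquad\sup_{V_{j+1}}|u_j|<+\infty.
\]

We need the following gliding hump property.
\begin{itemize}
\item[$(*)$] Let $0\le p_1<p_2<\cdots$ and $\rho_k\in\R$. Let $b_k\in X^*$ be unbounded above on $V_{p_k}$ and bounded on $V_{p_k+1}$. Then some $x$ in the closed convex hull of $V_0$ satisfies $b_k(x)\ge\rho_k$ for all $k$.
\end{itemize}
To prove it, choose $x_k\in V_{p_k}$ inductively so that
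\[
\sum_{j=1}^k2^{-j}b_k(x_j)\ge\rho_k+\sup_{V_{p_k+1}}|b_k|.
\]
The sequence $(x_k)$ is bounded, so $x:=\sum_{j\ge1}2^{-j}x_j$ exists. It satisfies $(*)$ because $x_j\in V_{p_k+1}$ for $j>k$. Note that $x\in P$.

Let $N$ be the convex cone generated by
\[
g_{m,n}:=w-u_0/m-u_m/n,\qquad m,n\ge1.
\]
As before, (a) follows by letting $n$ and then $m$ tend to infinity. For (b) we may assume that all $a_k$ are nonzero. Write each $a_k$ as a combination of generators with positive coefficients, and let $m_k$ be the largest first index that occurs. Then $-a_k$ is a positive multiple of $u_{m_k}$ plus a linear combination of $w,u_0,\dots,u_{m_k-1}$. So $-a_k$ is unbounded above on $V_{m_k}$ and bounded on $V_{m_k+1}$.

If $(m_k)$ is unbounded, pass to a subsequence along which it increases strictly. Property $(*)$, with $b_k=-a_k$ and $\rho_k=0$, then proves (b).

If $m_k\le l$ for all $k$, apply $(*)$ with $p_k=k-1$, $b_k=u_{k-1}$, $\rho_1=l\sup_{V_0}w$, and $\rho_k=0$ for $k\ge2$. We get $x\in P$ with $u_0(x)\ge l\,w(x)>0$ and $u_m(x)\ge0$ for $m\ge1$. Then $g_{m,n}(x)\le0$ whenever $m\le l$, so $a_k(x)\le0$ for all $k$.
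\end{proof}

\begin{theorem}[Sequential certificates for all closed systems]\label{thm4}
Let $X$ be quasi-complete with a bounded resolution and let $f\in\Gamma(X)$. The following statements are equivalent:\newline
$\mathrm{(i)}$ $\dom f$ is a countable union of weakly compact sets.\newline
$\mathrm{(ii)}$ For every closed system, every valid pair has a sequential Lagrangian certificate.\newline
$\mathrm{(iii)}$ The same holds for every system of continuous affine inequalities with $C=X$ that satisfies $\mathrm{(H)}$.\newline
If $X$ is a Fr\'echet space, they are also equivalent to each of the following:\newline
$\mathrm{(iv)}$ For every closed system, every valid pair has a sequential affine certificate.\newline
$\mathrm{(v)}$ For every closed system satisfying $\mathrm{(H)}$, each point of $\overline{\epi f^*+K}$ is the limit, in the strong dual topology, of a sequence in $\epi f^*+K$.\newline
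$\mathrm{(vi)}$ Statement $\mathrm{(v)}$ holds with weak$^*$ limits.
\end{theorem}

\begin{proof}
All statements are invariant under translations of $X$ and under subtracting a continuous affine function from $f$. So we assume that $0\in\dom f$ and $f\ge0$.

\imp{i}{ii} By (F2), $\dom f$ is covered by an increasing sequence of weakly compact convex sets. Apply Theorem \ref{thm2}(b) with $Z=\{0\}$.

\imp{ii}{iii} This is immediate.

\imp{iii}{i} Suppose that (i) fails. Choose $y\in\dom f\setminus\{0\}$ and $w\in X^*$ with $w(y)>f(y)+1$. The set $P:=[f-w\le-1]$ is closed and convex, and $w\ge1$ on it. By convexity,
\[
\dom f\subset\bigcup_{k\in\N}\bigl(y+k(P-y)\bigr).
\]
If $P$ were a countable union of weakly compact sets, countably many weakly compact sets would cover $\dom f$. Intersecting them with the weakly closed sets $[f\le m]$, $m\in\N$, would give (i). So Lemma \ref{lemobstruct} applies to $P$ and $w$, and provides a cone $N$.

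Let $\sigma:=\{a(x)\le0,\ a\in N;\ x\in X\}$. Then $0\in A\cap\dom f$. The pair $(w,0)$ is valid, because $f\ge0\ge w$ on $A$. The Lagrangians of $\sigma$ are the functions $f+a$ with $a\in N$. A sequential certificate $(f+a_k)$ would satisfy $\liminf_ka_k\ge w-f\ge1$ on $P$, contrary to Lemma \ref{lemobstruct}(b). So (iii) fails.

From now on $X$ is a Fr\'echet space. Clearly (iv) implies (ii), and (v) implies (vi). By Theorem \ref{thm1}, (vi) implies (iii). It remains to derive (iv) and (v) from (i).

\imp{i}{iv} The completely metrizable set $\epi f$ is a countable union of weakly compact, hence closed, sets. By Baire's theorem, there are $(y,\rho)\in\epi f$, a continuous seminorm $\nu$ and $\varepsilon>0$ such that
\[
\{(x,r)\in\epi f:\nu(x-y)\le\varepsilon,\ |r-\rho|\le\varepsilon\}
\]
is weakly compact. A homothety with centre $(y,\rho)$ and small ratio maps the closed convex set $\{(x,r)\in\epi f:\nu(x)\le k,\ r\le R\}$ into it. Hence all the sets $[\nu\le k]\cap[f\le R]$ are weakly compact.

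Let $\sigma$ be closed, let $(x^*,s)$ be valid, and let $t_k<s$ be real numbers increasing to $s$. Enlarging $\nu$, we may assume that $|x^*|\le\nu$. Fix $k$ and put
\[
U:=[\nu\le k],\qquad h:=f-x^*+\delta_U\ge-k.
\]
The set $[h\le t_k]$ is convex, weakly compact and disjoint from $A$. By \eqref{supK}, Lemma \ref{lemminimax} and scaling, some $b\in K$ satisfies $b\ge1$ on it. Thus $\max\{h-t_k,b-1\}\ge0$ on $X$. Separation in $\R^2$ gives $\theta\in[0,1]$ with
\[
(1-\theta)(h-t_k)+\theta(b-1)\ge0\quad\text{on }\dom h.
\]
Put $\kappa:=\theta/(1-\theta)$ if $\theta<1$, and $\kappa:=|t_k+k|$ if $\theta=1$. In both cases $h+\kappa b\ge t_k$, that is,
\[
x^*+t_k-\kappa b\le f+\delta_U.
\]
Since $\delta_U$ is continuous at $0\in\dom f$, (F1) writes the left side as $\ell+e$, with $\ell\in\epi f^*$ and $e\le0$ on $U$. Then $a_k:=\ell+\kappa b$ lies in $\epi f^*+K$, and
\begin{equation}
a_k\ge x^*+t_k\quad\text{on }[\nu\le k]. \label{uniform}
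\end{equation}
So $(a_k)$ is an affine certificate.

\imp{i}{v} Let $x_0\in A\cap\dom f$ and $(x^*,-s)\in\overline{\epi f^*+K}$. The pair $(x^*,s)$ is valid by Theorem \ref{thm1}. Take $a_k=(u_k^*,r_k)$ as in \eqref{uniform}. For $k>\nu(x_0)$, inequality \eqref{slope} with $\tau=k-\nu(x_0)$ gives
\[
\sup_{\nu(y)\le1}|\langle u_k^*-x^*,y\rangle|\le\frac{(f-x^*)(x_0)-t_k}{k-\nu(x_0)}\longrightarrow0.
\]
Thus $u_k^*\to x^*$ uniformly on a neighbourhood of $0$, and hence strongly. Evaluating \eqref{uniform} at $0$ gives $r_k\le-t_k$. So $(u_k^*,-t_k)$ lies in $\epi f^*+K$ and converges strongly to $(x^*,-s)$.
\end{proof}

Condition (i) holds whenever $f$ has weakly compact sublevel sets. An example in a nonreflexive space is the entropy $\int_0^1x\log x$ on the positive cone of $L^1[0,1]$. If sequences are required for all objectives at once, we get a condition on the space.

\begin{corollary}\label{corspace}
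Let $X$ be quasi-complete with a bounded resolution. The closure in \eqref{DGV} can be replaced by the set of weak$^*$ limits of sequences, for all closed $\sigma$ and all $f\in\Gamma(X)$ satisfying $\mathrm{(H)}$, if and only if $X$ is a countable union of weakly compact sets. A Fr\'echet space has this property if and only if it is isomorphic to a reflexive Banach space.
\end{corollary}

\begin{proof}
Sufficiency follows from (F2), Theorem \ref{thm2}(c) and Lemma \ref{lemconv}. Necessity follows from the implication from (iii) to (i) in Theorem \ref{thm4}, with $f=0$. By Baire's theorem, a Fr\'echet space is a countable union of weakly compact sets exactly when it has a weakly compact neighbourhood of $0$. This means that it is normable and reflexive.
\end{proof}

\begin{remark}\rm
Sequences thus suffice when $X$ is the dual of a Fr\'echet space with its weak$^*$ topology. They do not suffice in $\R^\N$ or in the Schwartz space, although both are reflexive.

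The bounded resolution cannot be omitted. Let $T$ be uncountable, and give $X=\R^{(T)}$ the weak topology defined by the countably supported members of $\R^T$. Bounded sets are finite-dimensional, so $X$ is quasi-complete and is not a countable union of weakly compact sets. But $X^*\times\R$, with the weak$^*$ topology, is a $\Sigma$-product of lines. In such a space every point in the closure of a set is the limit of a sequence from that set \cite{Nob70}.
\end{remark}

\section{Applications}

We first consider consistency. Helly's theorem fails for infinite families of convex sets that are not compact. The following version holds for all families. It contains the finite Helly theorem, which was used in its proof, and it sharpens Klee's result \cite{Kle56} that an empty intersection is witnessed by a countable subfamily.

\begin{proposition}[A sequential Helly theorem]
For a family $\{A_i\}_{i\in I}$ of convex subsets of $\R^n$, the following statements are equivalent:\newline
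$\mathrm{(i)}$ $\bigcap_{i\in I}A_i=\emptyset$.\newline
$\mathrm{(ii)}$ There are sets $J_k\subset I$, $k\in\N$, with $|J_k|\le n+1$, such that each point of $\R^n$ lies in $\bigcap_{i\in J_k}A_i$ for only finitely many $k$.
\end{proposition}

\begin{proof}
Clearly (ii) implies (i). For the converse we may assume that every $A_i$ is nonempty. Apply Theorem \ref{thm2}(a) with $C=\R^n$, $f=0$, $f_i=\delta_{A_i}$ and the pair $(0,+\infty)$. With $J_k:=\supp\lambda^k$, the function $L_{\lambda^k}$ is the indicator of $\bigcap_{i\in J_k}A_i$, and (ii) follows.
\end{proof}

Next we consider the problem
\[
(P_{x^*}):\qquad\text{minimize }f(x)-\langle x^*,x\rangle\quad\text{subject to }x\in C,\ f_i(x)\le0\ (i\in I),
\]
whose value is $v\in[-\infty,+\infty]$. The next result extends the type of duality introduced in \cite{DJL05} to problems $(P_{x^*})$ that need be neither closed nor feasible.

\begin{proposition}[Strong duality for every convex program]
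One has
\[
v=\max_{(\lambda^\alpha)}\ \inf_{x\in C}\ \liminf_\alpha\Bigl(f(x)-\langle x^*,x\rangle+\sum_{i\in I}\lambda_i^\alpha f_i(x)\Bigr),
\]
where the maximum is over nets in $\R_+^{(I)}$. In the cases of Theorem \ref{thm2} it is attained by a sequence. If $X=\R^n$, the terms of this sequence can be chosen with at most $n+1$ nonzero entries.
\end{proposition}

\begin{proof}
Since $L_\lambda\le f$ on $A$, no net gives a value larger than $v$. This settles the case $v=-\infty$. Otherwise $(x^*,v)$ is valid, and Theorems \ref{thm1} and \ref{thm2} provide a maximizer.
\end{proof}

\begin{proposition}[Sequential KKT characterization]
Let $X=\R^n$ and $\overline x\in A\cap\dom f$. The following statements are equivalent:\newline
$\mathrm{(i)}$ $\overline x$ solves $(P_{x^*})$.\newline
$\mathrm{(ii)}$ There are $\lambda^k\in\R_+^{(I)}$ with $|\supp\lambda^k|\le n$ such that $\sum_i\lambda_i^kf_i(\overline x)\to0$ and
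\[
\liminf_k\bigl(L_{\lambda^k}(x)-L_{\lambda^k}(\overline x)\bigr)\ge\langle x^*,x-\overline x\rangle\quad\text{for all }x\in\R^n.
\]
\end{proposition}

\begin{proof}
Put $s:=f(\overline x)-\langle x^*,\overline x\rangle$. Statement (i) says that $(x^*,s)$ is valid. Statement (ii) says that $(L_{\lambda^k})$ is a certificate for this pair, with $|\supp\lambda^k|\le n$ and $L_{\lambda^k}(\overline x)\to f(\overline x)$. The last convergence holds for every such certificate, because $L_{\lambda^k}(\overline x)\le f(\overline x)$. Since (H) holds, Theorem \ref{thm2}(a) gives the equivalence.
\end{proof}

\end{document}
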